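# Best Attainable Rates for Tail Index Inference Based on the Partition Function

Claude

*Autonomous unpublished manuscript*

**Summary.** Grahovac, Jia, Leonenko and Taufer proposed to estimate a tail index from finitely many values of the partition function. We study how accurate any function of such values can be. We allow a fixed finite set of positive moment orders and a fixed number of non-random block lengths, which differ by factors of at least two and do not exceed $n^{1-\eta}$.

Consider symmetric i.i.d. data in a class of Hall–Welsh type, with tail index in $[a,b]$ and second-order exponent $\beta$. We prove that no rate exponent above $\beta/(2\beta+\max\{b,2b-2\})$ is attainable, and that every smaller one is attainable if $2\notin[a,b]$. For $b>2$ this is strictly less than the exponent $\beta/(2\beta+b)$ available from the sample.

For stationary 4-dependent data with such marginals, and block lengths other than 2 and 3, the best rate is $1/\ln n$.

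## 1. Introduction

The partition function is computed by cutting a sample into blocks and averaging a power of the absolute block sums. Grahovac, Jia, Leonenko and Taufer (2013), referred to below as GJLT, studied its growth for heavy-tailed data. They estimate the tail index by tabulating it at several moment orders and block lengths, computing regression slopes, and fitting a limiting scaling function. They argue that blocking adds information to sample moments and that the method suits weakly dependent data. They give no rate of convergence. We ask how much information their table contains, however it is processed.

In Section 2 we construct two distributions with finite variance and different tail indices whose i.i.d. samples can be told apart, while their tables are asymptotically equal in total variation. The moment orders may lie on either side of the tail index, and the partitions need not be nested.

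In Section 3 we deduce a minimax lower bound. We match its exponent for symmetric data when the range of tail indices excludes 2. We also show that the polynomial rate is lost over a class of 4-dependent sequences. Section 4 gives examples, Section 5 discusses the scope of the results, and Section 6 contains the proofs.

The best rate for estimators that use the whole sample was found by Hall and Welsh (1984); see also Drees (1998), Novak (2014) and Carpentier and Kim (2015). Our construction starts from the Hall–Welsh idea of changing the index beyond a threshold. Those bounds compare the laws of entire samples, so they cannot detect what a particular statistic loses. Estimators based on the growth of sums were proposed by Meerschaert and Scheffler (1998), Crovella and Taqqu (1999) and McElroy and Politis (2007). Stoev, Michailidis and Taqqu (2011) developed the analogue for block maxima. We know of no earlier lower bound that separates the partition function from the sample.

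## 2. The partition function

For $q>0$ and $1\le t\le n$ the partition function is
$$
S_q(n,t)=\frac1{\lfloor n/t\rfloor}\sum_{i=1}^{\lfloor n/t\rfloor}\Big|\sum_{l=1}^{\lfloor t\rfloor}X_{\lfloor t\rfloor(i-1)+l}\Big|^q .
$$

**Definition 1.** A *design* consists of a fixed finite set $Q\subset(0,\infty)$, a fixed integer $K$, and non-random positive integers $t_j=t_j(n)$ and $N_j=N_j(n)$, $1\le j\le K$. We require, for some $\eta>0$ and all large $n$,
$$
t_{j+1}\ge2t_j,\qquad t_K\le n^{1-\eta},\qquad N_jt_j\le n,\qquad N_jt_j/n\to1 .
$$
Its *table* is the array $T$ with entries
$$
T_{j,q}=\sum_{i=1}^{N_j}\Big|\sum_{l=1}^{t_j}X_{t_j(i-1)+l}\Big|^q,\qquad 1\le j\le K,\ q\in Q .
$$

Any finite collection of values $S_q(n,n^s)$ with $0\le s<1$ is a function of a table. The same is therefore true of the GJLT estimator, for every fixed choice of its grids.

Fix $0<a<b$, $\beta>0$ and a constant $A$ that is sufficiently large in terms of $a,b,\beta$. Let $\mathcal F$ be the class of symmetric distributions $F$ that have on $\{|x|\ge1\}$ a density satisfying
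$$
\big|f(x)-c_F|x|^{-\alpha-1}\big|\le A|x|^{-\alpha-1-\beta}\tag{1}
$$
for some $\alpha=\alpha(F)\in[a,b]$ and $c_F\in[1/A,A]$.

From an i.i.d. sample one can estimate $\alpha$ with error $O_P(n^{-\beta/(2\beta+b)})$, uniformly on $\mathcal F$. It suffices to compare the numbers of observations above $x$ and $2x$, with $x=n^{1/(2\beta+b)}$, as in Carpentier and Kim (2015). For the table, the relevant exponent is
$$
\kappa^*=\frac{\beta}{2\beta+\max\{b,\,2b-2\}} .\tag{2}
$$

**Theorem 1.** *Fix a design and $\kappa>\kappa^*$. There are $F_0\in\mathcal F$ and, for large $n$, $F_n\in\mathcal F$ with*
$$
\alpha(F_0)=b,\qquad \alpha(F_n)=b-n^{-\kappa},
$$
*such that the total variation distance between the tables of i.i.d. samples of size $n$ from $F_0$ and from $F_n$ tends to zero.*

For $b\le2$ this is the Hall–Welsh bound. The new case is $b>2$. If then $\kappa^*<\kappa<\beta/(2\beta+b)$, the two samples can be distinguished with error probability tending to zero, while no test based on the table does asymptotically better than guessing.

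The exponent has the following heuristic explanation. Condition (1) permits the index to change by about $\delta=x^{-\beta}$ beyond a level $x$. The sample has about $nx^{-\alpha}$ observations there, so it detects the change when $\delta^2nx^{-\alpha}$ is large.

A power function has no scale of its own and cannot single out the level $x$. When $\alpha>2$, the scale has to come from the typical size $\sqrt t$ of a block sum, so $t\approx x^2$. There are then $n/x^2$ blocks, and the change affects a moment of each by a relative amount $\delta x^{2-\alpha}$. The table therefore detects the change only when $\delta^2nx^{2-2\alpha}$ is large. This gives (2).

**Remark 1.** The main difficulty is that the entries with $q>\alpha$ are dominated by the same few observations. Combining entries may cancel these contributions and expose smaller ones. The proof has to exclude every such combination, including nonlinear ones.

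## 3. Applications in heavy tail inference

### 3.1. The best attainable exponent

**Definition 2.** An exponent $\kappa$ is *attainable* if there are a design and measurable functions $\hat\alpha_n$ of its table such that, for i.i.d. samples,
$$
\sup_{F\in\mathcal F}P_F\big(|\hat\alpha_n-\alpha(F)|>n^{-\kappa}\big)\to0 .
$$

**Theorem 2.** *No $\kappa>\kappa^*$ is attainable. If $2\notin[a,b]$, every $\kappa<\kappa^*$ is attainable with a single moment order.*

Thus the table loses nothing in the exponent when $b<2$, and it loses a power of $n$ when $b>2$.

### 3.2. Estimation method

The estimator in Theorem 2 is an iterated Richardson extrapolation. Fix $0<q<\min\{a,2\}/2$ and put
$$
\lambda=\min\{\alpha,2\},\qquad \gamma=\frac{\max\{\alpha,2\}}{\lambda}-1,\qquad e_{k,l}(\alpha)=\frac q\lambda-k-l\gamma .
$$
The numbers $e_{k,l}$ are the exponents in an expansion of $ES_q(n,t)$ in powers of $t$. We select one of them, denoted by $e_*$, and a block length $t=\lfloor n^s\rfloor$:

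- if $b<2$, take $*=(0,0)$ and $s=b/(2\beta+b)$;
- if $a>2$, take $*=(0,1)$ and $s=1/(\beta+b-1)$.

Let $\mathsf Df(t)=f(2t)$. For a sufficiently large fixed integer $I$ define
$$
L_\alpha=\prod_{0\le k,l\le I,\ (k,l)\ne *}\big(\mathsf D-2^{e_{k,l}(\alpha)}\big).
$$
Given an operator $L$ acting on the block length, estimate $e_*(\alpha)$ by
$$
\log_2\left|\frac{(LS_q)(n,2t)}{(LS_q)(n,t)}\right|.\tag{3}
$$
Let $\hat\alpha\in[a,b]$ be the point at which $e_*$ is closest to (3), with an arbitrary choice if (3) is undefined.

In the first step $L$ is the identity if $b<2$, and $L=\prod_{k=0}^I(\mathsf D-2^{q/2-k})$ if $a>2$. Each later step uses $L=L_{\hat\alpha}$ with the preceding estimate. A fixed number of steps suffices.

**Remark 2.** For $\alpha>2$ and these values of $q$, the limiting scaling function of GJLT equals $q/2$ and does not depend on $\alpha$. The estimator reads the index from a correction term. By Theorem 1, the orders $q>\alpha$, at which that scaling function does depend on $\alpha$, cannot improve the exponent.

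### 3.3. Dependent data

Let $\mathcal F_4$ be the class of strictly stationary 4-dependent sequences with marginal law in $\mathcal F$. Every fifth observation forms an i.i.d. sample, so the rate $n^{-\beta/(2\beta+b)}$ is still available from the data.

**Theorem 3.** *(a) Fix a design in which no block length equals 2 or 3, and let $\delta_n>0$ satisfy $\delta_n\ln n\to0$. For large $n$ there are two members of $\mathcal F_4$ whose tail indices differ by $\delta_n$ and whose tables are at total variation distance $o(1)$.*

*(b) If $q>b$, the estimator $q\ln n/\ln(nS_q(n,1))$ has error $O_P(1/\ln n)$, uniformly on $\mathcal F_4$.*

Over this class, therefore, such a table gives no better rate than one sample moment, used in the manner of Meerschaert and Scheffler (1998).

**Remark 3.** The sequences in (a) have the form $X_i=Y_i-Y_{i-1}$ with $Y$ stationary. They satisfy the hypotheses of Theorem 1 in the arXiv version of GJLT. Their block sums do not grow, so that theorem needs a non-degeneracy condition; we make no use of it. We do not claim (a) for classes restricted by such a condition.

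## 4. Examples

### 4.1. Example 1 – finite variance

Student's $t$-distributions satisfy (1) with $\beta=2$. Take $\beta=2$ and $[a,b]=[5/2,4]$. The sample gives the rate $n^{-1/4}$ over $\mathcal F$. The best exponent for a table is $1/5$, approached with blocks of length about $n^{1/5}$. On the scale of exponents, accuracy $\delta$ requires $\delta^{-5}$ observations instead of $\delta^{-4}$.

### 4.2. Example 2 – infinite variance

Take $\beta=2$ and $[a,b]=[1/2,3/2]$, a class containing the Cauchy law. The best exponent is $4/11$ for both the sample and the table. It is approached with blocks of length about $n^{3/11}$.

## 5. Summary and discussion

For independent data from $\mathcal F$ with $2\notin[a,b]$, the best exponent obtainable from a table is (2). When the variance is finite, no change of the regression or fitting procedure can recover the rate available from the sample.

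The lower bounds remain valid for every larger class, so symmetry restricts only the upper bounds. We have not determined the factor $n^{o(1)}$ in the optimal rate, nor proved attainability when $2\in[a,b]$. Designs that depend on the data, or whose size grows with $n$, are not covered.

## 6. Proofs

Throughout, $n$ is large, $C$ and $c$ denote positive constants, and $d$ is the total variation distance. By $Z$ we denote a standard normal vector independent of everything else. We use the standard bounds
$$
d(\mu^{\otimes N},\mu'^{\otimes N})\le\sqrt N\,\Big\|\frac{d\mu'}{d\mu}-1\Big\|_{L^2(\mu)},\tag{4}
$$
$$
d(V+sZ,V'+sZ)\le E\min\{1,|V-V'|/s\}.\tag{5}
$$

Let $\Pi$ be the Pareto law $\alpha y^{-\alpha-1}dy$ on $[1,\infty)$. Distinct powers are linearly independent. Hence, for each finite $\mathcal P\subset\mathbb R$, there are bounded functions $w_p$ supported on $[1,2)$ with
$$
\int w_p(y)\,y^{p'}\,d\Pi(y)=\mathbf 1(p=p'),\qquad p,p'\in\mathcal P.\tag{6}
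$$

The entries with block length $t_j$ form *row* $j$, whose *cut points* are $t_j,2t_j,\dots,N_jt_j$. Call a cut point $k<N_jt_j$ of row $j$ *free* if no cut point of a higher row is at distance less than $t_j/2$ from it. The higher rows have at most $(1-2^{-K})n/t_j$ cut points, and each excludes at most one $k$. So row $j$ has at least $cn/t_j$ free points. Fix a set $\mathcal K_j$ of at least $cn/t_j$ of them whose *windows* $(k-t_j,k+t_j]$ are disjoint.

**Lemma 1.** *Let $\xi$ have density at least $c_0>0$ on a compact interval $I$. Let $\mathcal C$ be a compact subset of $C^1(I)$ containing no constant function. Then*
$$
|Ee^{\mathrm iug(\xi)}|\le1-c\min\{1,u^2\}
$$
*for all real $u$ and all measurable $g$ with $g|_I\in\mathcal C$. The constant $c$ depends only on $c_0$ and $\mathcal C$.*

*Proof.* By compactness, each $g$ satisfies $c\le|g'|\le C$ on some subinterval of fixed length. The law of $g(\xi)$ therefore dominates a fixed multiple of the uniform law on an interval of fixed length. The bound follows from the corresponding bound for that uniform law. ∎

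The next lemma deals with the cancellations mentioned in Remark 1. Setting aside influential summands is an idea used for linear sketches (Andoni et al., 2013) and in outlier removal (Dunagan and Vempala, 2004).

**Lemma 2.** *Fix a finite set $P_0$ of non-zero reals, an integer $D$, and $C_0,c_0,\epsilon>0$. Put $m(y)=(y^p)_{p\in P_0}$. There is an integer $r$ for which the following holds for large $n$.*

*Let $\mu,\mu'$ be laws on $[1,4]$ with densities at least $c_0$ and $|d\mu'/d\mu-1|\le\Delta$. Suppose that $m$ has the same joint moments of orders less than $r$ under both. Let $(\xi_i)$ and $(\xi_i')$ be i.i.d. with laws $\mu$ and $\mu'$. If $N\le n$ and $M_1,\dots,M_N$ are $D\times|P_0|$ matrices of norm at most $n^{C_0}$, then*
$$
d\Big(\sum_iM_im(\xi_i)+Z,\ \sum_iM_im(\xi_i')+Z\Big)\le\Delta n^\epsilon+n^{-1}.
$$

*Proof.* For $I\subset\{1,\dots,N\}$ put $V_I=\mathrm{Id}+\sum_{i\in I}M_iM_i^\top$. Start from the full index set, and repeatedly delete an index $i$ such that
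$$
|M_i^\top\theta|^2>n^{-\epsilon}\,\theta^\top V_I\theta\quad\text{for some }\theta.
$$
Each deletion multiplies $\det V_I$ by at most $1-n^{-\epsilon}$, and $1\le\det V_I\le n^C$. Hence at most $Cn^\epsilon\ln n$ indices are deleted. By (4), changing their laws costs at most $\Delta n^\epsilon$.

It remains to compare the sums over the final set $I$, with $Z$ added. Put $v=\theta^\top V_I\theta$, so that $|M_i^\top\theta|^2\le n^{-\epsilon}v$ for $i\in I$. If $v\le\ln^2n$, Taylor's formula shows that the two characteristic functions differ by at most
$$
Cn\,(n^{-\epsilon}\ln^2n)^{r/2}e^{-|\theta|^2/2}.
$$
If $v>\ln^2n$, then
$$
|\theta|^2+\sum_{i\in I}\min\{1,|M_i^\top\theta|^2\}\ge\frac v{\max\{1,n^{-\epsilon}v\}}\ge\ln^2n .
$$
By Lemma 1, both characteristic functions then have modulus at most $\exp(-|\theta|^2/4-c\ln^2n)$.

By Fourier inversion, the densities differ uniformly by at most $n^{2-r\epsilon/2}$. Both laws give mass $1-o(1/n)$ to the ball of radius $n^{C_0+2}$. A large enough $r$ completes the proof. ∎

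In the next two lemmas $\alpha=b>2$. For $h\ge-1$ with $\int h\,d\Pi=0$, define a law $F^h$ as follows. With probability $1/2$ an observation is of *Gaussian type* and is standard normal. Otherwise it is of *Pareto type*, with an independent fair sign and a modulus of law $(1+h)\Pi$. Let $U^h$ be the table of an i.i.d. sample from $F^h$, normalized as
$$
U_{j,q}=T_{j,q}/\sigma_{j,q},\qquad \sigma_{j,q}=n^{1/2}t_j^{(q-1)/2}\ge1 .
$$

**Lemma 3.** *If $h=h_n$ and $\sup|h|\to0$, then $d(U^h,U^h+n^{-\epsilon}Z)\to0$ for every $\epsilon>0$.*

*Proof.* Write $U=U^h$ and $R=K\ln^Kn$.

(a) We first show that
$$
|Ee^{\mathrm i\langle\theta,U\rangle}|\le e^{-c\ln^2n}\qquad\text{for }|\theta|\ge R.\tag{7}
$$
Let $\theta_j$ be row $j$ of $\theta$. Take the least $j$ with $|\theta_j|\ge\ln^jn$, and put $t=t_j$ and $\ell=\lceil t/8\rceil$.

For $k\in\mathcal K_j$ let $I_-=(k-\lceil t/2\rceil,k]$ and $I_+=(k,k+\lceil t/2\rceil]$. No cut point of a higher row splits $I_-\cup I_+$. Every block of a lower row that meets this set lies in the window of $k$.

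Call a block of row $i$ *large* if its Pareto-type observations sum to more than $\Lambda\sqrt{t_i}$ in modulus. This has probability at most $C/\Lambda^2$. Let $E_k$ be the event that:

- neither of the two blocks of row $j$ adjacent to $k$ is large;
- each of $I_-$ and $I_+$ contains $\ell$ Gaussian sites lying in no large block of a lower row.

With probability at least $1/4$, both $I_-$ and $I_+$ contain at least $t/4$ Gaussian sites. By Markov's inequality, the probability that at least $t/8$ of their sites lie in large blocks of lower rows is at most $C/\Lambda^2$. So $P(E_k)\ge1/8$ for a large constant $\Lambda$.

On $E_k$, let $e_k$ be the unit vector equal to $(2\ell)^{-1/2}$ at the first $\ell$ such sites of $I_-$, and to $-(2\ell)^{-1/2}$ at the first $\ell$ such sites of $I_+$. Off $E_k$ put $e_k=0$. Given the types and the Pareto values, the variables $\zeta_k=\langle X,e_k\rangle$ with $e_k\neq0$ are independent standard normal. They are also independent of $X-\sum_k\zeta_ke_k$, and they do not affect higher rows.

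Let $\Phi_k$ be the contribution to $\langle\theta,U\rangle$ of the blocks of rows $1,\dots,j$ that meet the support of $e_k$. Let $\Phi_k'$ be its value after $\zeta_k$ is resampled. Condition on everything except the $\zeta_k$. Independence of the windows and the Cauchy–Schwarz inequality give
$$
|Ee^{\mathrm i\langle\theta,U\rangle}|\le\prod_{k\in\mathcal K_j}\Big(1-\tfrac12\big\|e^{\mathrm i\Phi_k}-e^{\mathrm i\Phi_k'}\big\|_2^2\Big)^{1/2}.\tag{8}
$$

Write $\Phi_k=\Phi^{(1)}+\Phi^{(2)}$, where $\Phi^{(1)}$ comes from row $j$. On $E_k$ the two block sums of that row are $\sqrt{\ell/2}\,(z_1+\zeta_k)$ and $\sqrt{\ell/2}\,(z_2-\zeta_k)$. Here $z_1,z_2$ are independent of $\zeta_k$, and both have modulus at most a constant $C_1$ with conditional probability at least $1/2$. The functions
$$
\zeta\mapsto\sum_{q\in Q}\omega_q\big((\zeta+z_1)^q+(\zeta-z_2)^q\big),\qquad|\omega|=1,\quad |z_1|,|z_2|\le C_1,
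$$
are analytic and unbounded on $(C_1,\infty)$. They therefore form a compact family without constants in $C^1[C_1+1,C_1+2]$. Lemma 1 yields
$$
\big\|e^{\mathrm i\Phi^{(1)}}-e^{\mathrm i\Phi'^{(1)}}\big\|_2\ge c\min\{1,|\theta_j|\sqrt{t/n}\}\ge c\sqrt{t/n}\,\ln^jn .
$$

A row $i<j$ contributes at most $2t/t_i$ blocks to $\Phi^{(2)}$, and none is large. Given the types and Pareto values, their sums are independent and have absolute moments of order $2q$ at most $Ct_i^q$. Since $\Phi^{(2)}$ and $\Phi'^{(2)}$ have the same conditional law, this variance bound gives
$$
\|\Phi^{(2)}-\Phi'^{(2)}\|_2\le C\sqrt{t/n}\sum_{i<j}|\theta_i|\le C\sqrt{t/n}\,\ln^{j-1}n .
$$
Each norm in (8) is thus at least $c\sqrt{t/n}\,\ln n$. As $|\mathcal K_j|\ge cn/t$, (7) follows.

(b) We next show that $d(U,U+n^{-3}Z)\to0$. By passing to subsequences, assume that each $t_j$ is constant or tends to infinity. A block sum divided by $\sqrt{t_j}$ then converges to a symmetric law with a density, by Lyapunov's theorem in the second case.

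Fix $H$ and take $H$ points from each $\mathcal K_j$. These points are distinct. For each of them add $u_k/n$ to $X_k$ and subtract it from $X_{k+1}$, where the $u_k$ are independent with a fixed smooth density supported in $(-1,1)$. The density of $F^h$ converges in $L^1$, so this changes the law of the sample by $o(1)$.

For $k\in\mathcal K_j$, the variable $u_k$ does not affect rows above $j$. At $u=0$,
$$
\frac{\partial U_{j,q}}{\partial u_k}=n^{-3/2}q\,\big(|B|^{q-1}\operatorname{sgn}B-|B'|^{q-1}\operatorname{sgn}B'\big),
$$
where $B,B'$ are the normalized sums of the two adjacent blocks. Within a row these columns are independent. In the limit, the event $B>0>B'$ has probability $1/4$. On that event the column lies in any given proper subspace with probability zero, by analyticity and linear independence of powers.

It follows that, with probability at least $1-p_H-o(1)$, where $p_H\to0$ as $H\to\infty$:

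- each row has $|Q|$ columns whose determinant, with the factors $n^{-3/2}$ removed, has modulus at least $1/\ln n$;
- every affected normalized block sum has modulus in $[1/\ln n,\ln n]$.

Fix such a sample and the unselected $u_k$. The Jacobian in the selected variables is $n^{-3/2}M(u)$, with $M(u)$ block triangular. Throughout the cube, $M(u)^{-1}$ and its derivatives are bounded by a power of $\ln n$. Integration by parts in $u$ gives
$$
|E_u(\nabla\varphi)(U)|\le n^2\sup|\varphi|
$$
for bounded smooth $\varphi$. A shift by $z$ therefore changes the conditional law of the perturbed table by at most $n^2|z|$. Let $n\to\infty$ and then $H\to\infty$.

(c) Let $f$ be the density of $U+n^{-3}Z$, and let $D=K|Q|$. Take a Schwartz function $\chi$ whose Fourier transform equals 1 on the unit ball, and put $\chi_R=R^D\chi(R\,\cdot)$. By (7),
$$
\|f-f*\chi_R\|_\infty\le Cn^{3D}e^{-c\ln^2n}.
$$
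Both functions have $L^1$ norm $o(1)$ outside a ball of radius $n^C$. Hence $\|f-f*\chi_R\|_1\to0$. Moreover, $\|\nabla(f*\chi_R)\|_1\le CR$. So shifts of size at most $n^{-\epsilon/2}$ change $f$ by $o(1)$ in $L^1$, uniformly. Together with (b), this proves the lemma. ∎

For $\kappa=\kappa^*+\rho$ with $\rho>0$, set
$$
\delta=n^{-\kappa},\qquad\delta_1=\delta\ln^3n,\qquad x_0=n^{\kappa^*/\beta}.
$$
When $\alpha=b>2$ we have $n^{1/2}=x_0^{\beta+\alpha-1}$, and so
$$
\delta_1n^{1/2}x^{1-\alpha}\le n^{-\rho/2}\qquad\text{for }x\ge x_0.\tag{9}
$$

**Lemma 4.** *There are $\epsilon>0$ and a finite set $\mathcal P\ni0$ with the following property. Let $x_0\le x\le n^{1/\alpha}$ and $|h|,|h'|\le\delta_1$. Suppose that $h'-h$ is supported in $[x,4x)$ and that $\int(h'-h)y^p\,d\Pi=0$ for all $p\in\mathcal P$. Then, uniformly in $x,h,h'$,*
$$
d(U^h+n^{-\epsilon}Z,\ U^{h'}+n^{-\epsilon}Z)\le Cn^{-\epsilon}.
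$$

*Proof.* Fix an integer $r_0\ge\max Q$ and put $\nu=\frac12\min(Q\cup\{1\})$. We take $\epsilon$ small in terms of $\alpha,\beta,\rho,Q$ only, and in particular so that $n^\epsilon\le\sqrt{x_0}$. The set $\mathcal P$ contains $0,1,\dots,r_0$ and is completed in part (c).

Call row $j$ *short* if $\sqrt{t_j}<xn^{-\epsilon}$, and *long* otherwise. Put $y_j=xn^{-\epsilon}$ for short rows and $y_j=4n^\epsilon\sqrt{t_j}$ for long rows. In both cases
$$
t_j\le y_j^2,\qquad y_j\ge xn^{-\epsilon}\ge1,\qquad y_j\notin[x,4x).
$$

Let $X$ be a sample from $F^h$. For a given row $j$, let $\tilde X_i$ be $X_i$ with Pareto values of modulus above $y_j$ replaced by zero. Then $E\tilde X_i^{2p}\le C_py_j^{2p-2}$ for integers $p\ge1$. Expanding the power gives, for any block $\mathcal J$ of that row,
$$
E\Big(\sum_{i\in\mathcal J}\tilde X_i^2\Big)^p\le C_py_j^{2p}.\tag{10}
$$

(a) *Removing interactions.* Call a site *marked* if it is of Pareto type and $|X_i|\in[x,4x)$. The types, the signs, the marked set and the unmarked values have the same joint law under $F^h$ and $F^{h'}$. Given these data, the variables $|X_i|/x$ at marked sites are i.i.d., with law $\mu$ or $\mu'$ respectively. These two laws have densities bounded below, satisfy $|d\mu'/d\mu-1|\le C\delta_1$, and have equal moments of all orders in $\mathcal P$.

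Call a marked site *bad* if, in some row $j$, its block contains another Pareto value of modulus above $y_j$. Call the other marked sites *good*. Since $y_j\notin[x,4x)$, this classification does not depend on the marked values. The expected number of bad sites is at most
$$
Cnx^{-\alpha}\sum_jt_jy_j^{-\alpha}\le Cnx^{-\alpha}\sum_jy_j^{2-\alpha}\le Cn^{1+\alpha\epsilon}x^{2-2\alpha}.
$$

Obtain $X'$ from $X$ by redrawing the moduli at good sites using $\mu'$. Obtain $X''$ in the same way using $\mu$. Then $X''$ is a sample from $F^h$. By (4) and (9), the distance between $X'$ and a sample from $F^{h'}$ is at most $Cn^{-\rho/2+\alpha\epsilon/2}\le n^{-\epsilon}$. It remains to compare the tables of $X'$ and $X''$, with the noise added.

(b) *Long rows.* Let $\Omega$ be the event that at least a quarter of the sites in every block of every long row are Gaussian. These blocks have length at least $x_0$, so $P(\Omega^c)\le1/n$.

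Fix a long row $j$, with $t=t_j$, and fix $q\in Q$. For one of its blocks, let $B$ and $B'$ be the sums in $X$ and $X'$, and put $\Delta=|B'|^q-|B|^q$. Let $\mathcal A$ be generated by the types, the marked set, the Pareto signs, and the Pareto values at sites that are not good. Given $\mathcal A$, the variables $\Delta$ of different blocks are independent.

If a block has $N\ge t/4$ Gaussian sites, the function $\psi(y)=E|y+\sqrt N Z|^q$ satisfies
$$
\sup|\psi^{(r_0)}|\le Ct^{(q-r_0)/2}.
$$
To see this, scale to $N=1$ and write $|y|^q$ as a bounded function plus a smooth function with bounded $r_0$-th derivative.

Replace the good values one at a time, as in Lindeberg's method. Their moments below order $r_0$ agree. On $\Omega$, each replacement therefore changes the conditional mean by at most $C\delta_1x^{r_0}t^{(q-r_0)/2}$. The expected number of good sites is at most $Cnx^{-\alpha}$. Summing over the blocks and using (9),
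$$
\sigma_{j,q}^{-1}\,E\,\mathbf 1_\Omega\Big|\sum E(\Delta\mid\mathcal A)\Big|\le C\delta_1n^{1/2}x^{1-\alpha}\Big(\frac x{\sqrt t}\Big)^{r_0-1}\le Cn^{-\rho/2+r_0\epsilon}.\tag{11}
$$

The signs are independent of the moduli and of the set of good sites, so $E(B-B')^2\le Ctx^{2-\alpha}$. If the block has no good site, then $\Delta=0$. If it has one, then $X_i=\tilde X_i$ and $|X_i'|\le4|\tilde X_i|$ throughout the block. Khintchine's inequality and (10) bound each $L^p$ norm of $|B|+|B'|$, restricted to that event, by $C_py_j$. Since
$$
|\Delta|\le C|B-B'|^\nu(|B|+|B'|)^{q-\nu}
$$
and $4\nu\le2$, the Cauchy–Schwarz inequality gives $E\Delta^2\le C(tx^{2-\alpha})^\nu y_j^{2q-2\nu}$. Therefore
$$
\sigma_{j,q}^{-2}\sum E\Delta^2\le Cn^{2q\epsilon}x_0^{-(\alpha-2)\nu}.\tag{12}
$$

For small $\epsilon$, (11) and (12) imply
$$
E\,\mathbf 1_\Omega|U_{j,q}(X')-U_{j,q}(X)|\le n^{-2\epsilon}.
$$
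The same bound holds for $X''$. By (5), we may replace the long rows of both noisy tables by those computed from $X$, at a cost $Cn^{-\epsilon}$.

(c) *Short rows.* By (10) and the Khintchine and Markov inequalities, with probability at least $1-1/n$ every truncated block sum in every short row has modulus at most $xn^{-\epsilon/2}$. Condition on such an $X$, including its types.

In a short row, a block containing a good site contains no other marked site. After redrawing, its sum has modulus $x\xi+W$, where $\xi\in[1,4]$ is the redrawn variable and $W$ is fixed with $|W|\le xn^{-\epsilon/2}$. We have
$$
(x\xi+W)^q=\sum_{l<L}\binom ql W^l(x\xi)^{q-l}+O(x^qn^{-L\epsilon/2}).
$$
Choose the constant $L$ so large that these errors sum to $O(n^{-2})$. Let
$$
P_0=\{q-l:\ q\in Q,\ 0\le l<L\}\setminus\{0\}.
$$
Up to an error $O(1/n)$, the short rows multiplied by $n^\epsilon$ equal a fixed vector plus $\sum_{i\text{ good}}M_im(\xi_i)$. The fixed vector and the matrices are the same for $X'$ and $X''$, and $\|M_i\|\le n^{1+\max Q}$.

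Take $r$ from Lemma 2, and include in $\mathcal P$ all sums of fewer than $r$ elements of $P_0$, with repetitions allowed. By Lemma 2 and (5), the conditional distance between the noisy short rows is at most $C\delta_1n^\epsilon+C/n\le n^{-\epsilon}$. After (b), the long rows have the same conditional law in both tables and are conditionally independent of the short rows. This proves the lemma. ∎

**Proof of Theorem 1.** Let $\alpha=b$, let $F_0$ be the law $F^h$ with $h=0$, and put $g(y)=(y/x_0)^\delta-1$. We take $F_n=F^{h^*}$, where
$$
h^*=g\mathbf 1_{[x_0,\infty)}+v_0-c_n\mathbf 1_{[x_0,2x_0)}.
$$
The function $v_0$, chosen below, is supported in $[x_0,2x_0)$, and $c_n$ makes $\int h^*d\Pi=0$. We shall have $\sup|v_0|+|c_n|\le C\delta\ln^2n$.

Then $1+h^*(y)=(y/x_0)^\delta$ for $y\ge2x_0$. On $[1,2x_0)$ these two functions differ by $O(\delta\ln^2n)=o(x_0^{-\beta})$. Hence $F_n\in\mathcal F$ with index $b-\delta$.

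If $b\le2$, take $v_0=0$. Then $c_n=O(\delta)$ and $n\int(h^*)^2d\Pi\le Cn\delta^2x_0^{-b}\to0$. The claim follows from (4).

Now let $b>2$, and take $\epsilon$ and $\mathcal P$ from Lemma 4. We split the perturbation into pieces to which that lemma applies. Put $x_k=2^kx_0$, and let $k^*$ be the least $k$ with $x_k\ge n^{1/\alpha}$. For $0\le k\le k^*$ and $p\in\mathcal P$ define
$$
s_{k,p}=\begin{cases}\displaystyle\int_{x_0}^{x_k}g(y)y^p\,d\Pi,&p>\alpha,\\[3mm]\displaystyle-\int_{x_k}^{x_{k^*}}g(y)y^p\,d\Pi,&p\le\alpha,\end{cases}
\qquad v_k(y)=\sum_{p\in\mathcal P}s_{k,p}\,x_k^{\alpha-p}\,w_p(y/x_k).
$$
On $[x_0,x_{k^*}]$ we have $0\le g\le C\delta\ln n$. Hence $|s_{k,p}|\le C\delta x_k^{p-\alpha}\ln^2n$ and $|v_k|\le C\delta\ln^2n$. By (6), $\int v_ky^p\,d\Pi=s_{k,p}$.

Set $h_k=g\mathbf 1_{[x_0,x_k)}+v_0-v_k$. Then $h_0=0$ and $|h_k|\le\delta_1$. Each difference $h_{k+1}-h_k$ is supported in $[x_k,4x_k)$ and has vanishing moments of all orders in $\mathcal P$. Apply Lemma 4 to the $k^*=O(\ln n)$ consecutive pairs, and Lemma 3 at the two ends. This gives
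$$
d(U^{h_0},U^{h_{k^*}})\to0 .
$$

Finally,
$$
h^*-h_{k^*}=g\mathbf 1_{[x_{k^*},\infty)}+v_{k^*}-c_n\mathbf 1_{[x_0,2x_0)}.
$$
The first two terms have $L^1(\Pi)$ norm at most $C\delta\ln^2n/n$. So does the third, because the total integral is zero. In particular $|c_n|\le C\delta\ln^2n$, since $x_0^\alpha\le n$. The samples from $F^{h^*}$ and $F^{h_{k^*}}$ are thus at distance at most $C\delta\ln^2n\to0$. ∎

**Proof of Theorem 2.** The first assertion follows from Theorem 1, applied with an exponent between $\kappa^*$ and $\kappa$. An estimator attaining $\kappa$ would distinguish the two tables.

For the second assertion, fix $\beta'\in(0,\beta)$ and put $w=(\alpha+\beta')/\lambda-1$. All bounds below are uniform on $\mathcal F$. All polynomials have uniformly bounded degrees and coefficients. We expand the moments through the characteristic function $\phi$ of $F$, in the manner of von Bahr (1965).

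(a) *The characteristic function.* By (1), $F$ is the measure $c_F|x|^{-\alpha-1}\mathbf 1(|x|\ge1)dx$ plus a symmetric signed measure $\varrho$ with $\int(1+|x|^{\alpha+\beta'})\,d|\varrho|\le C$. For $0<u\le1$, the contribution of $\varrho$ to $1-\phi(u)=\int(1-\cos ux)\,dF$ is an even polynomial without constant term, plus $O(u^{\alpha+\beta'})$. The first measure contributes
$$
2c_F\Big\{u^\alpha\int_1^\infty\frac{1-\cos y}{y^{\alpha+1}}dy+\sum_{l\ge1}\frac{(-1)^{l-1}}{(2l)!}\,\frac{u^\alpha-u^{2l}}{2l-\alpha}\Big\},\tag{13}
$$
where a quotient with $2l=\alpha$ is read as a limit. If $\alpha$ is not an even integer, the total coefficient of $u^\alpha$ is $c_Fk_\alpha$, with
$$
k_\alpha=\frac{\pi}{\Gamma(\alpha+1)\sin(\pi\alpha/2)}.
$$
This is classical for $\alpha<2$ and extends by analytic continuation.

If $b<2$, put $\ell(z)=z^\gamma$. If $a>2$, let $m$ be a positive integer nearest to $\gamma$ and put
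$$
\ell(z)=\frac{z^\gamma-z^m}{\gamma-m},
$$
read as $z^m\ln z$ when $\gamma=m$. In the two cases we have, respectively,
$$
\ell(yz)=y^\gamma\ell(z),\qquad \ell(yz)=y^\gamma\ell(z)+\ell(y)z^m.\tag{14}
$$

Write $z=u^\lambda$. When $a>2$, the only term of (13) whose denominator can approach zero is a bounded multiple of $z\ell(z)$. In the other terms we use $u^\alpha=z\{z^m+(\gamma-m)\ell(z)\}$. Expanding the logarithm, we obtain in both cases, for small $z$,
$$
-\ln\phi(u)=z\{d_0+P(z,\ell(z))+O(z^w)\},\tag{15}
$$
where $P$ is a polynomial without constant term.

Here $d_0=c_Fk_\alpha$ if $b<2$, and $d_0=EX^2/2$ if $a>2$. In both cases $c\le d_0\le C$. If $a>2$, the coefficient of the monomial $\ell$ in $P$ is $d_1=c_Fk_\alpha(\gamma-m)$, extended by continuity. It satisfies $|d_1|\ge c_F/\Gamma(\alpha+1)$.

(b) *The moments.* Let $M(t)=E|X_1+\dots+X_t|^q$. For a constant $c_q>0$,
$$
M(t)=\frac{c_q}\lambda\,t^{q/\lambda}\int_0^\infty\big\{1-\phi\big((y/t)^{1/\lambda}\big)^t\big\}\,y^{-1-q/\lambda}\,dy .
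$$
Since $|P(z,\ell(z))|\le Cz^c$ for $z\le1$, (15) gives, for $z=y/t\le z_0$,
$$
\phi(z^{1/\lambda})^t=e^{-d_0y}\sum_{i<i_0}\frac{\{-yP(z,\ell(z))\}^i}{i!}+O\big((y+y^{i_0})z^we^{-d_0y/2}\big).
$$
Here $z_0$ is a small constant and $i_0$ is a large one.

By (1), $F$ has density at least $c$ on a fixed interval. Hence $|\phi(z^{1/\lambda})|\le1-c$ for $z>z_0$. On that range, both $\phi^t$ and the displayed expansion contribute $O(e^{-ct})$ to the integral. Using (14) and integrating term by term, we get
$$
M(t)=t^{q/\lambda}\big\{P_1\big(1/t,\ell(1/t)\big)+O(t^{-w})\big\}\tag{16}
$$
for a polynomial $P_1$. Its constant term is at least $c$. If $a>2$, its coefficient of $\ell$ is
$$
\frac{c_qd_1}2\int_0^\infty y^{\gamma-q/2}e^{-d_0y}\,dy,
$$
which has modulus at least $c$.

(c) *Extrapolation.* Consider the terms $t^{q/\lambda-k}\ell(1/t)^l$ of (16), and call the term with $(k,l)=*$ the target.

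If $b<2$, each other term is $O(t^{e_*-c})$ and is annihilated by $L_\alpha$ when $I$ is large.

If $a>2$, the terms with $l=0$ are annihilated by every operator that we use. The remaining terms other than the target are $O(t^{e_*-c})$, because $|\ell(1/t)|\le t^{-\min\{\gamma,m\}}\ln t$ and $m\ge\max\{1,\gamma-1/2\}$. For $\gamma\ne m$, each of them is a combination of the powers with exponents $e_{k+(l-i)m,\,i}$, $0\le i\le l$. None of these index pairs is $*$. So $L_\alpha$ annihilates them when $I$ is large, and by continuity it also does so for $\gamma=m$. For the target,
$$
(\mathsf D-2^{q/2-m})\,t^{q/2}\ell(1/t)=2^{q/2}\,\frac{2^{-\gamma}-2^{-m}}{\gamma-m}\,t^{e_*}.
$$

In both cases it follows that $L_{\alpha'}$ maps the target to $Bt^{e_*}$ with $c\le|B|\le C$, provided $|\alpha'-\alpha|$ is less than a small constant. The same is true of the initial operator.

Applying (16) with $2q$ in place of $q$ bounds the variance of $S_q$. For bounded $i$ this gives
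$$
S_q(n,2^it)=M(2^it)+O_P\big(t^{q/\lambda}\sqrt{t/n}\big).
$$
Relative to $t^{e_*}$, this error and the remainder in (16) are $O_P(r_n)$, where
$$
r_n=t^{-\beta'/\lambda}+n^{-1/2}t^{\max\{1,\alpha-1\}/2}.
$$

The map $\alpha\mapsto e_*(\alpha)$ is bi-Lipschitz, and the coefficients of $L_{\alpha'}$ are Lipschitz in $\alpha'$. So the first estimate has error $O_P(t^{-c}+r_n)$, and each later step turns an error $\Delta$ into $O_P(\Delta t^{-c}+r_n)$. After a fixed number of steps the error is $O_P(r_n)$. With the stated choice of $s$ we have $r_n\le Cn^{-\kappa^*\beta'/\beta}$. It remains to take $\beta'$ close to $\beta$. ∎

The last proof uses the theorem of Prokhorov (1952); see Bally and Caramellino (2016) for the multivariate form. It states that standardized sums of i.i.d. square-integrable random vectors converge to the normal law in total variation if some partial sum has a density.

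**Lemma 5.** *Let $J_i$ be i.i.d. with law $\Pi$. Put $V_N=\sum_{i\le N}(J_i^q)_{q\in Q}$ and $B_q(N)=N^{\max\{1/2,\,q/\alpha\}}$. If $z_q=o(B_q(N))$ for every $q\in Q$, then $d(V_N,V_N+z)\to0$.*

*Proof.* It suffices to shift one coordinate $q$. If $q\le\alpha/2$, put $x=1$. Otherwise choose $x\ge1$ so that $Nx^{-\alpha}\to\infty$ and $z_q=o(x^q)$.

Condition on the set of indices with $J_i\in[x,2x]$ and on all other values. With probability tending to one, the size $N'$ of that set is of order $Nx^{-\alpha}$. The corresponding vectors $((J_i/x)^q)_{q\in Q}$ are i.i.d. with a fixed bounded law. A sum of $|Q|$ of them has a density, because its Jacobian is analytic and not identically zero. By Prokhorov's theorem, a shift of size $o(x^q\sqrt{N'})$ in coordinate $q$ has a vanishing effect. ∎

**Proof of Theorem 3.** (a) Choose $\alpha\in(a,b)$ with $\alpha\notin Q$ and $\alpha/2\notin Q$, and write $\delta=\delta_n$.

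*Construction.* Let $\omega_i$, $i\in\mathbb Z$, be i.i.d. fair Bernoulli variables. Independently, attach to the sites i.i.d. marks $(J_i,\ell_i)$, consisting of a height $J_i\ge0$ and a duration $\ell_i\in\{1,2\}$. A *spike* starts at $i$ if $(\omega_{i-2},\omega_{i-1},\omega_i)=(0,0,1)$. In that case put $Y_i=\dots=Y_{i+\ell_i-1}=J_i$. Elsewhere put $Y=0$.

The sequence $X_i=Y_i-Y_{i-1}$ is stationary and 4-dependent. Let $\nu_l(dy)=P(J\in dy,\ell=l)$. Spikes start at least three sites apart. Hence $X_0$ is symmetric, and on $(0,\infty)$ the laws of $X_0$ and $Y_0$ are $(\nu_1+\nu_2)/8$ and $(\nu_1+2\nu_2)/8$.

Let
$$
h(y)=(y^{-\delta}-1)\mathbf 1(y\le n^{2/\alpha})+v(y).
$$
By (6), we can choose $v$ supported in $[1,2)$ with $|v|\le C\delta$, so that $\int hy^p\,d\Pi=0$ for $p=0$ and for all $p\in Q$ with $p<\alpha$. Then $\varepsilon:=4\sup|h|\to0$. We compare the mark laws $\nu$ and $\nu'$ given by
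$$
\nu_1=\nu_2=\tfrac12\Pi,\qquad\nu_1'=(\tfrac12+2h)\Pi,\quad\nu_2'=(\tfrac12-h)\Pi .
$$

The first sequence belongs to $\mathcal F_4$ and has index $\alpha$. In the second, replace each height $J>n^{2/\alpha}$ by zero with probability $1-J^{-\delta}$. The result belongs to $\mathcal F_4$ and has index $\alpha+\delta$. This replacement changes the sample with probability $O(1/n)$, so it suffices to compare the tables under $\nu$ and $\nu'$.

*Coupling.* The law of $Y_0$ is the same under both mark laws. A block sum of length at least 4 is the difference of two independent copies of $Y_0$, so its law is also the same. For length 1, the absolute moments of the orders $q\in Q$ with $q<\alpha$ agree by the choice of $v$.

Write $\nu'=(1-\varepsilon)\nu+\varepsilon\nu''$, where $\nu''\le2\nu$ is a probability measure. Obtain the second sequence from the first by replacing each mark, independently with probability $\varepsilon$, by a draw from $\nu''$.

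Let $\Delta=T'-T$ be the difference of the tables. Each $\Delta_{j,q}$ is a sum of $N_j$ identically distributed 4-dependent variables $G$. They are centred if $q<\alpha$, and
$$
P(|G|>y)\le C\varepsilon\min\{1,y^{-\alpha/q}\},\qquad y>0 .
$$
If $q<\alpha/2$, the sum has variance at most $C\varepsilon N_j$. If $q>\alpha/2$, truncate the terms at $B=B_q(N_j)$. The probability that any term is affected is at most $C\varepsilon$. Since $q\ne\alpha$, the truncated sum has mean $O(\varepsilon B)$ and variance $O(\varepsilon B^2)$. In both cases
$$
\Delta_{j,q}=o_P(B_q(N_j)).\tag{17}
$$

*Absorbing the difference.* Call a site $k$ with $0<k<\min_iN_it_i$ *isolated* if:

- a spike of duration 1 starts at $k$, and its mark is not replaced;
- $\omega_{k\pm t_i}=\omega_{k\pm t_i-1}=0$ for every $t_i\ge4$.

In both tables, the height of such a spike contributes exactly $2(J_k^q)_{q\in Q}$ to each row in $S(k)=\{i:t_i\text{ divides }k\}$. It affects nothing else, so $\Delta$ does not depend on it.

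Each site in the stated range is isolated with probability at least $c$, and each of these events is independent of all but boundedly many others. By Chebyshev's inequality, with probability tending to one, every $\mathcal K_j$ contains at least $cN_j$ isolated sites. After decreasing $c$, we can select $\lceil cN_j\rceil$ of them with a common set $S(k)=S_j$. These sites are free, so $\max S_j=j$.

Condition on everything except the selected heights, which are then i.i.d. with law $\Pi$. Row $i$ of $T$ is a fixed vector plus $2\sum_{j:\,i\in S_j}V^{(j)}$, where the $V^{(j)}$ are independent sums as in Lemma 5. Also $T'=T+\Delta$, with $\Delta$ fixed.

The system $\Delta_i=2\sum_{j:\,i\in S_j}z_j$ is triangular. Its solution $z_j$ is a combination, with bounded coefficients, of the rows $\Delta_i$ with $i\ge j$. By (17), $z_{j,q}=o_P(B_q(N_j))$. The conditional distance between the tables is at most $\sum_jd(V^{(j)},V^{(j)}+z_j)$. By Lemma 5 this tends to zero in probability, which proves (a).

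(b) Let $V=nS_q(n,1)=\sum_{i\le n}|X_i|^q$. Truncation at a large multiple of $n^{1/\alpha}$ and Markov's inequality give $V=O_P(n^{q/\alpha})$. The maximum over every fifth observation gives $1/V=O_P(n^{-q/\alpha})$. Both bounds are uniform, by (1) and because $q>b$. Hence $\ln V=(q/\alpha)\ln n+O_P(1)$, and the claim follows. ∎
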